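\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{example}{Example}[section]
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{On the possibility of geometric convergence for optimal control of a two-sided fractional diffusion equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf\small Abstract}: We study how fast the optimal controls of a two-sided fractional diffusion-advection-reaction equation of order $\alpha\in(1,2)$ on an interval can be approximated, uniformly for analytic data. The $N$-dimensional trial space may depend on the state operator in any way, but must serve an interval of regularization parameters. For constant coefficients we determine exactly when geometric convergence is possible. The order must be a fraction $P/Q$ with $Q$ odd, the boundary exponents must be multiples of $1/Q$, and the coefficients must satisfy one equation, which depends on the parity of $P$. An explicit Galerkin method then converges geometrically. For every other operator of rational order, the best error lies between $e^{-CN/\log N}$ and $e^{-cN/\log N}$ for large $N$. For irrational order we prove the same upper bound and exclude geometric convergence.

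\section{Introduction}

Solutions of fractional diffusion equations are singular at the boundary even for analytic data. A weighted Jacobi basis captures the leading singularity. Lower order terms, or the coupling with an adjoint equation, create further singularities that limit its accuracy. We ask how much of this loss a better basis can recover.

We consider the problem studied by Li, Cao and Wang \cite{LCW}:
\begin{equation}\label{cost}
\min_{q\in U_{ad}}\ \frac12\|u-u_d\|^2+\frac\gamma2\|q\|^2,\qquad U_{ad}=\Big\{q\in L^2(\Omega):\int_\Omega q\ge0\Big\},
\end{equation}
subject to
\begin{equation}\label{state}
\mathcal L^\alpha_\theta u+\lambda_1Du+\lambda_2u=f+q\ \text{ in }\Omega=(0,1),\qquad u(0)=u(1)=0.
\end{equation}
Here $\|\cdot\|$ is the $L^2(\Omega)$-norm, $D=d/dx$, and $\mathcal L^\alpha_\theta=-[\theta\,{}_0D_x^\alpha+(1-\theta)\,{}_xD_1^\alpha]$ with Riemann-Liouville derivatives. The numbers $\alpha\in(1,2)$, $\theta\in[0,1]$, $\lambda_1\in\mathbb R$ and $\lambda_2\ge0$ are fixed. The boundary exponents $\sigma,\sigma^*\in[\alpha-1,1]$ are determined by
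\[
\sigma+\sigma^*=\alpha,\qquad \theta=\frac{\sin\pi\sigma^*}{\sin\pi\sigma+\sin\pi\sigma^*}.
\]

The spectral Petrov-Galerkin method of \cite{LCW} builds on \cite{EHR,Erv,HZ,ZEW}. For smooth data it is proved to converge with order $2\alpha+\min\{\sigma,\sigma^*\}-1-\epsilon$, which is less than $4$. Its trial spaces depend only on $\alpha$ and $\theta$. To measure what any other choice could achieve, fix $0<\gamma_1<\gamma_2$ and $E=\{x\in\mathbb C:\dist(x,\Omega)<\epsilon_0\}$ with $\epsilon_0>0$. Let $\mathcal M$ be the set of optimal controls obtained when $\gamma\in[\gamma_1,\gamma_2]$ and $f,u_d$ are holomorphic in $E$, bounded there by $1$, and real on $\Omega$. Its Kolmogorov width is
\[
d_N=\inf_{\dim V\le N}\ \sup_{q\in\mathcal M}\ \inf_{v\in V}\|q-v\|.
\]
The space $V\subset L^2(\Omega)$ may be built from exact solutions of \eqref{state}. For the state equation alone, or for a single $\gamma$, the exact solutions with polynomial data give geometric convergence. Any obstruction therefore comes from varying the cost of the control.

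Faster than algebraic rates are known for related problems. The $hp$ finite element method gives $e^{-c\sqrt N}$ for the fractional Laplacian on an interval \cite{FMMS}. Double exponential maps give $e^{-cN/\log N}$ for functions with endpoint singularities \cite{AMR} and for weakly singular integral equations \cite{OMS}. Sugihara's lower bounds \cite{Sug} concern whole balls of holomorphic functions and do not apply to a thin set such as $\mathcal M$. Constructed examples show that holomorphic maps need not preserve exponential decay of widths \cite{LZ}. On the other hand, one-sided equations of rational order admit geometrically convergent bases \cite{HO,PF}, and one might expect the same for \eqref{cost}--\eqref{state}.

We show that $d_N$ decays geometrically if and only if the following condition holds.

\medskip
\noindent{\bf Condition (G).} {\it The order is $\alpha=P/Q$ in lowest terms, $Q$ is odd, $Q\sigma\in\mathbb Z$, and
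\[
\lambda_1(2\theta-1)=0\ \text{ if $P$ is even},\qquad \lambda_2=0\ \text{ if $P$ is odd}.
\]}

\noindent When $\lambda_1\lambda_2\ne0$, this says that $\theta=1/2$ and $\alpha$ is an even integer divided by an odd one. The proof has three steps.
\begin{enumerate}
\item[-] We continue the state and the adjoint state analytically around an endpoint. One turn acts as an explicit $2\times2$ matrix of Volterra operators (Theorem \ref{reg}). Under (G), $Q$ turns give the identity (Lemma \ref{frob}).
\item[-] We give a Galerkin method with error $O(e^{-cN/\log N})$ for all parameters, and one with error $O(e^{-cN})$ under (G) (Theorem \ref{upper}).
\item[-] If (G) fails, we use the same matrix to separate the controls belonging to different $\gamma$. This gives $d_N^{1/N}\to1$, and for rational $\alpha$ the matching bound $d_N\ge e^{-CN/\log N}$ (Theorem \ref{lower}).
\end{enumerate}
The classification and the lower bounds are the main results. The general upper bound adapts the approach of \cite{OMS,AMR}. For rational $\alpha$, the relation $Q\sigma\in\mathbb Z$ also describes Doney's classes of stable processes \cite{Don}.

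Section \ref{s2} treats the fractional operator. Sections \ref{s3}--\ref{s5} carry out the three steps, and Section \ref{s6} gives examples.

\section{Preliminary}\label{s2}

Functions may be complex valued. Positive constants $c,C$ may depend on $\alpha,\theta,\lambda_1,\lambda_2,\gamma_1,\gamma_2$ and $E$. We write $\|\cdot\|_E$ for the supremum norm on $E$, $H=H_0^{\alpha/2}(\Omega)$, and $\|\cdot\|_H$ for the norm of $H^{\alpha/2}(\Omega)$. Put
\[
a=\frac{\alpha-1}2,\qquad \rho=x(1-x),\qquad X=\frac{x}{1-x}=e^t,\qquad \kappa=\frac{-\sin\pi\alpha}{\sin\pi\sigma+\sin\pi\sigma^*}.
\]
A function keeps its name in the variables $x,X,t$. Thus $\partial_t=\rho D$.

\subsection{The solution operator}

The operator $\mathcal L_\theta^\alpha:H\to H'$ is bounded and coercive, with adjoint $\mathcal L^\alpha_{1-\theta}$ \cite{ER}. Denote the two inverses by $S$ and $S^*$. Every statement about $S$ holds for $S^*$ with $\sigma$ and $\sigma^*$ exchanged. Note that $L^1(\Omega)\subset H'$.

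\begin{Lemma}\label{embed}
If $b>a$ and $v$ is locally Lipschitz with $|v|+|\partial_tv|\le\rho^b$ on $\Omega$, then $v\in H$ and $\|v\|_H\le C_b$.
\end{Lemma}
\begin{proof}
Use a dyadic partition of unity. The piece at distance $h$ from the boundary has $L^2$-norm $O(h^{b+1/2})$ and $H^1$-norm $O(h^{b-1/2})$. Its $H$-norm is therefore $O(h^{b-a})$, which is summable.
\end{proof}

Let $I^\beta$ be the left fractional integral of order $\beta$ with base point $0$. Let $W^\beta F(X)=\Gamma(\beta)^{-1}\int_X^\infty(Y-X)^{\beta-1}F(Y)\,dY$.

\begin{Lemma}\label{green}
For $\phi\in L^1(\Omega)$ and $F=(1+X)^{-1-\alpha}\phi$,
\begin{equation}\label{half}
S\phi=\kappa^{-1}(1+X)^{1-\alpha}I^{\sigma^*}W^\sigma F=\rho^a\,k*(\rho^{a+1}\phi).
\end{equation}
The fractional integrals are taken in $X$, the convolution is taken in $t$, and
\[
\kappa\Gamma(\sigma)\Gamma(\sigma^*)k(t)=\begin{cases}
e^{-(\sigma-a)t}\int_0^1(1-e^{-t}r)^{\sigma^*-1}(1-r)^{\sigma-1}dr,&t\ge0,\\[1mm]
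e^{(\sigma^*-a)t}\int_0^1(1-r)^{\sigma^*-1}(1-e^tr)^{\sigma-1}dr,&t\le0.\end{cases}
\]
\end{Lemma}
This is a form of the known Green function of a stable process \cite{KW}. We verify it in the present normalization.
\begin{proof}
Let $G_n^{\mu,\beta}(x)=P_n^{(\mu,\beta)}(2x-1)$ be the shifted Jacobi polynomials. By \cite{EHR}, see also \cite[Lemma 2.1]{LCW},
\[
\mathcal L^\alpha_\theta\big[(1-x)^\sigma x^{\sigma^*}G_n^{\sigma,\sigma^*}\big]=\kappa\frac{\Gamma(n+1+\alpha)}{n!}G_n^{\sigma^*,\sigma}.
\]
The function in brackets lies in $H$ by Lemma \ref{embed}. Bateman's formula \cite{Ask} states that
\[
I^s[x^\beta G_n^{\mu,\beta}]=\frac{\Gamma(n+\beta+1)}{\Gamma(n+\beta+s+1)}x^{\beta+s}G_n^{\mu-s,\beta+s}.
\]
Together with its reflection, it gives
\[
S\phi=\kappa^{-1}(1-x)^\sigma I^{\sigma^*}\big[(1-x)^{-\alpha}\,{}_xI_1^\sigma\big((1-x)^{\sigma^*}\phi\big)\big]
\]
for $\phi=G_n^{\sigma^*,\sigma}$, with integrals in $x$. Substituting $x-y=(X-Y)(1-x)(1-y)$ and $dy=(1-y)^2dY$ gives the first identity in \eqref{half}. The second follows because
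\[
\int_0^{\min(X,Y)}(X-R)^{\sigma^*-1}(Y-R)^{\sigma-1}dR=\kappa\Gamma(\sigma)\Gamma(\sigma^*)(XY)^ak(\log(X/Y)).
\]
Since $k$ is bounded, both identities extend from polynomials to $L^1(\Omega)$.
\end{proof}

\subsection{A space of holomorphic functions}

Fix $\delta\in(0,1/4)$ so small that $x=1/(1+e^{-t})$ maps
\[
\Sigma=\{t=\sinh\tau:|\im\tau|<\delta\}=\{t:(\im t)^2<\sin^2\delta+(\re t)^2\tan^2\delta\}
\]
into $E$. Define $\Sigma'$ in the same way with $\delta/2$. On $\Sigma$ we have $|\rho|\asymp e^{-|\re t|}$. Let $\mathcal Y$ be the Banach space of holomorphic functions on $\Sigma$ with $\|\phi\|_{\mathcal Y}=\sup_\Sigma|\rho^{1-a}\phi|<\infty$. Its elements restrict to functions in $L^1(\Omega)$.

\begin{Lemma}\label{compact}
The operators $S$ and $DS$ are compact on $\mathcal Y$, and
\begin{equation}\label{decay}
|S\phi|+|\partial_tS\phi|\le C|\rho|^{2a}\|\phi\|_{\mathcal Y}\quad\text{on }\Sigma.
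\end{equation}
\end{Lemma}
\begin{proof}
The two halves of $k$ are holomorphic for $\pm\re t>0$ and agree at $0$. Since $\sigma,\sigma^*\ge2a$ and $|1-e^{-t}r|\ge1-e^{-\re t}r$ for $\re t>0$, we have
\[
|k(t)|+|k'(t)|\le C_s(1+|t|^{\alpha-2})e^{-a|\re t|}\quad\text{if }|\im t|\le s|\re t|.
\]
For $t\in\Sigma$, let $\Gamma_t$ be the real axis with $[\re t-|\im t|,\re t+|\im t|]$ replaced by the two segments joining its ends to $t$. This contour lies in $\Sigma$, because $\partial\Sigma$ has slope less than $1/2$. Put $h=\rho^{a+1}\phi$, and define $k*h$ and $k'*h$ at $t$ by integrating over $\Gamma_t$. As $|h|\le Ce^{-2a|\re t|}\|\phi\|_{\mathcal Y}$, both are bounded by $Ce^{-a|\re t|}\|\phi\|_{\mathcal Y}$.

For $t$ near $t_0$, Cauchy's theorem lets us replace $\Gamma_t$ by $\Gamma_{t_0}$ displaced by $(t-t_0)$ times a fixed cutoff function equal to $1$ near $t_0$. The integrands are then holomorphic in $t$, so both convolutions are holomorphic. On $\mathbb R$, and hence on $\Sigma$, we have $(k*h)'=k'*h$. This proves \eqref{decay}.

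For compactness, by Montel's theorem it suffices to consider a bounded sequence $\phi_n$ that tends to $0$ locally uniformly. By \eqref{decay}, the region $|\re t|>R$ contributes $O(e^{-aR})$ to the $\mathcal Y$-norms of $S\phi_n$ and $DS\phi_n$. For $|\re t|\le R$, the points of $\Gamma_t$ at horizontal distance between $\epsilon$ and $1/\epsilon$ from $t$ lie in one compact subset of $\Sigma$, where $\phi_n\to0$. The contribution of the rest of $\Gamma_t$ tends to $0$ with $\epsilon$, uniformly in $n$ and $t$.
\end{proof}

\subsection{Continuation around an endpoint}

Fix $r_0\in(0,1/2)$ so small that $t=\log x-\log(1-x)$ maps the sector $\{0<|x|<r_0,\ |\arg x|<3\pi\}$ of the Riemann surface of the logarithm into $\Sigma$. On this surface put
\[
Tv(x)=v(e^{2\pi i}x),\qquad I^\beta v(x)=\frac{x^\beta}{\Gamma(\beta)}\int_0^1(1-s)^{\beta-1}v(sx)\,ds,\qquad I^0=1.
\]
Then $TI^\beta=e^{2\pi i\beta}I^\beta T$.

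\begin{Lemma}\label{turn}
For $\phi\in\mathcal Y$ and small $x>0$,
\[
(T-e^{2\pi i\sigma^*})S\phi=\kappa^{-1}e^{i\pi(\alpha+\sigma^*)}I^\alpha(T-1)\phi.
\]
\end{Lemma}
\begin{proof}
We work in the variable $X$, in which $T$ has the same form. The function $\Phi(X)=\Gamma(\sigma)^{-1}\int_0^\infty(Y-X)^{\sigma-1}F(Y)\,dY$ is holomorphic off $[0,\infty)$. It has continuous boundary values
\[
\Phi(X\pm i0)=W^\sigma F-e^{\mp i\pi\sigma}I^\sigma F.
\]
For small $|X|$, the function $\Psi=\Phi+e^{-i\pi\sigma}I^\sigma F$ is therefore holomorphic for $0<\arg X<2\pi$, continuous up to both edges, and $O(|X|^{a-1})$. For $X>0$ it satisfies
\[
\Psi=W^\sigma F,\qquad (T-1)\Psi=e^{i\pi\sigma}I^\sigma(T-1)F.
\]
By \eqref{half} and boundary uniqueness, $I^{\sigma^*}\Psi$ is the continuation of $\kappa(1+X)^{\alpha-1}S\phi$. Moreover,
\[
(T-e^{2\pi i\sigma^*})I^{\sigma^*}\Psi=e^{2\pi i\sigma^*}I^{\sigma^*}(T-1)\Psi=e^{i\pi(\alpha+\sigma^*)}I^\alpha(T-1)F.
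\]
The substitution used in Lemma \ref{green} turns $(1+X)^{1-\alpha}I^\alpha(1+X)^{-1-\alpha}$ into $I^\alpha$ in the variable $x$.
\end{proof}

We shall use the following calculus. Let $\mathcal R$ be the integral domain of finite sums $m=\sum c_\beta I^\beta$ with $0\le\beta\in\mathbb Z+\alpha\mathbb Z$, and put $|m|=\sum|c_\beta|$. For vectors and polynomials over $\mathcal R$, $|\cdot|$ is the sum over entries or coefficients. Let $\mathbb F$ be the field of fractions of $\mathcal R$, and write $\partial^\beta=(I^\beta)^{-1}\in\mathbb F$. The substitution $I^\beta\mapsto e^{2\pi il\beta}I^\beta$ defines an automorphism $m\mapsto m^{(l)}$ of $\mathbb F$.

An element of $\mathcal R$ with constant term $c_0\ne0$ is a Volterra operator of the second kind, and its Neumann series inverts it. Call a fraction with such a denominator \emph{regular}. Regular elements have a constant term and act on bounded holomorphic functions in sectors of radius $r_0$, with bounds independent of the sector. They satisfy $Tm=m^{(1)}T$.

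\section{The optimal control problem}\label{s3}

\subsection{The first-order optimality condition}

By \cite[Section 3.1]{LCW}, the optimal control satisfies $\gamma q=\max\{0,\int_\Omega z\}-z$, where $z\in H$ solves $\mathcal L^\alpha_{1-\theta}z-\lambda_1Dz+\lambda_2z=u-u_d$. Put $\nu=\gamma^{-1/2}$, which ranges over a compact interval $\mathcal N$, and $w=-\nu z$. Then $U=(u,w)^\top$ solves
\begin{equation}\label{sys}
(\mathbf L+B)U=g,\qquad \mathbf L=\diag(\mathcal L^\alpha_\theta,\mathcal L^\alpha_{1-\theta}),\qquad B=\begin{pmatrix}\lambda_2+\lambda_1D&-\nu\\ \nu&\lambda_2-\lambda_1D\end{pmatrix},
\end{equation}
with $g=(f+\gamma^{-1}\max\{0,\int_\Omega z\},\,\nu u_d)^\top$. Comparison with the control $0$ bounds $\|u-u_d\|$, so $\|g\|_E\le C$ for our data.

Since $B-\lambda_2$ is skew, $\mathbf L+B$ is coercive on $H\times H$, uniformly in $\nu$. For any bounded holomorphic $g:E\to\mathbb C^2$, we call the solution $U=(u,w)^\top$ of \eqref{sys} the \emph{$\nu$-solution with data $g$}.

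\begin{Lemma}\label{reduce}
If $\dist(q,V)\le\epsilon$ for all $q\in\mathcal M$, then every $\nu$-solution with $\nu\in\mathcal N$ satisfies $\dist(w,V+iV)\le C\epsilon\|g\|_E$.
\end{Lemma}
\begin{proof}
By linearity we may assume $g=(f,\nu u_d)^\top$ with $f,u_d$ as in the definition of $\mathcal M$. Then $\pm\nu w$ is the unconstrained minimizer for the data $\pm(f,u_d)$. One of the two has nonnegative integral and so belongs to $\mathcal M$.
\end{proof}

\subsection{Regularity on the Riemann surface of the logarithm}

Regard $B$ as a matrix over $\mathbb F$ by replacing $D$ with $\partial$. Define
\begin{gather*}
A_\pm=\kappa\partial^\alpha\diag(e^{\pm i\pi\sigma},e^{\pm i\pi\sigma^*})+B,\\
M=(A_+^{(1)})^{-1}A_-,\qquad M^{[l]}=M^{(l-1)}\cdots M^{(1)}M,\qquad M^{[0]}=1.
\end{gather*}

\begin{Theorem}\label{reg}
Every $\nu$-solution with $\nu\in\mathcal N$ is holomorphic on $\Sigma$, where
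\begin{equation}\label{sector}
|U|+|\partial_tU|\le C|\rho|^{\alpha-1}\|g\|_E.
\end{equation}
It continues to all sheets over $0<|x|<r_0$, and there
\begin{equation}\label{mono}
T^lU=M^{[l]}U\quad(l\ge0),\qquad |U(x)|\le Ce^{C|\arg x|}\|g\|_E.
\end{equation}
The matrix $M$ has regular entries and constant term $Z=\diag(e^{2\pi i\sigma^*},e^{2\pi i\sigma})$.
\end{Theorem}
\begin{proof}
Let $\mathbf S=\diag(S,S^*)$. By Lemma \ref{compact}, $B\mathbf S$ is compact on $\mathcal Y^2$. If $\phi+B\mathbf S\phi=0$, then $\mathbf S\phi$ solves \eqref{sys} with zero data, so $\phi=0$. Thus $1+B\mathbf S$ is invertible, with inverse continuous in $\nu$. Now $U=\mathbf S(1+B\mathbf S)^{-1}g$, and \eqref{sector} follows from \eqref{decay}.

Apply Lemma \ref{turn} to $\phi=g-BU$. We have $Tg=g$, and $I^\alpha D=I^{\alpha-1}$ on $(T-1)U$ by \eqref{sector}. With $K=\kappa^{-1}\diag(e^{i\pi(\alpha+\sigma^*)},e^{i\pi(\alpha+\sigma)})I^\alpha B$, we obtain
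\[
(1+K)TU=(Z+K)U.
\]
The entries of $K$ lie in $\mathcal R$ and have no constant term, and $(1+K)^{-1}(Z+K)=M$. Hence $M$ and $M^{-1}$ have regular entries, with operator bounds uniform in $\nu\in\mathcal N$. The relations $TU=MU$ and $U=M^{-1}TU$ extend $U$ by one sheet at a time in either direction. Each step multiplies the bound by at most $C$.
\end{proof}

We also regard $\nu$ as an indeterminate over $\mathbb F$. In
\[
M-1=(A_+^{(1)})^{-1}(A_--A_+^{(1)}),
\]
the last factor is diagonal and independent of $\nu$, with first entry $\kappa\partial^\alpha e^{-i\pi\sigma}(1-e^{-2\pi i\sigma^*})$. Consequently,
\begin{equation}\label{infty}
M=1\ \text{ at }\nu=\infty,\qquad M_{21}\ne0\ \text{ if }\sigma^*<1.
\end{equation}
Moreover, $\det A_\pm=\nu^2+F_\pm$, where $\varphi=\pi(\sigma-\sigma^*)/2\in(-\pi/2,\pi/2)$ and
\begin{equation}\label{F}
F_\pm=\kappa^2e^{\pm i\pi\alpha}\partial^{2\alpha}+2\kappa e^{\pm i\pi\alpha/2}\partial^\alpha(\lambda_2\cos\varphi\mp i\lambda_1\partial\sin\varphi)+\lambda_2^2-\lambda_1^2\partial^2.
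\end{equation}

\begin{Lemma}\label{frob}
Let $\alpha=P/Q$ in lowest terms.
\begin{enumerate}
\item[(i)] If $Q\sigma\notin\mathbb Z$, then $\det(1-M^{[Q]})\ne0$.
\item[(ii)] If $Q\sigma\in\mathbb Z$ and (G) fails, then $M^{[Q]}$ has the eigenvalue $1$, and $\det M^{[Q]}\ne1$ in $\mathbb F(\nu)$.
\item[(iii)] If (G) holds, then $M^{[Q]}=1$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Here $m^{(Q)}=m$ for all $m\in\mathbb F$. In case (i), the constant term $\det(1-Z^Q)$ is nonzero. Assume from now on that $Q\sigma\in\mathbb Z$.

We look for solutions of $Y^{(1)}=MY$, that is, of $(A_+Y)^{(1)}=A_-Y$, in the form $Y=\sum_{h=1}^QY_h(I^\alpha/\kappa)^h$ with $Y_h\in\mathbb C[\nu,\partial]^2$. Put $Y_0=Y_{Q+1}=0$ and
\[
\Lambda_h=\diag\big(\sin\pi(h\alpha-\sigma^*),\ \sin\pi(h\alpha-\sigma)\big).
\]
Substitution shows that it suffices to solve
\begin{equation}\label{rec}
\Lambda_hY_h+\sin(\pi(h-1)\alpha)\,BY_{h-1}=0,\qquad 1\le h\le Q+1.
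\end{equation}
The equation for $h=Q+1$ always holds. Each diagonal entry of $\Lambda_h$ vanishes for exactly one $h\in\{1,\dots,Q\}$. Call these indices $h_1\le h_2$, and let $e,e'$ be the corresponding coordinate vectors. From $\sigma+\sigma^*=\alpha$ we get $h_1+h_2=Q+1$. Also, $h_1=h_2$ exactly when $\theta=1/2$.

Taking $Y_h=0$ for $h<h_2$ and $Y_{h_2}=e'$ gives a nonzero solution of \eqref{rec}. Thus $M^{[Q]}Y=Y^{(Q)}=Y$, and $1$ is an eigenvalue. Next,
\[
\det M^{[Q]}=\prod_{l=0}^{Q-1}\frac{\nu^2+F_-^{(l)}}{\nu^2+F_+^{(l)}}.
\]
If this equals $1$, then $F_+^{(l)}=F_-$ for some $l$. The coefficient of $\partial^{2\alpha}$ in \eqref{F} gives $(2l-1)\alpha\in\mathbb Z$. Hence $Q$ is odd and $e^{-i\pi(2l-1)\alpha}=(-1)^P$. The coefficients of $\partial^\alpha$ and $\partial^{\alpha+1}$ then give
\[
((-1)^P-1)\lambda_2\cos\varphi=0,\qquad ((-1)^P+1)\lambda_1\sin\varphi=0.
\]
This is (G), so (ii) is proved.

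For (iii) we construct a second solution, starting from $Y_{h_1}=e$. If $h_1=h_2$ there is no obstruction. Otherwise $h_2-h_1$ is positive and even, and equation $h_2$ of \eqref{rec} can be solved provided that
\begin{equation}\label{obs}
\mu(B):=e'^\top B\Lambda_{h_2-1}^{-1}B\cdots\Lambda_{h_1+1}^{-1}Be=0.
\end{equation}
Let $\Pi$ exchange the two coordinates. Then $\Pi\Lambda_h\Pi=(-1)^{P+1}\Lambda_{Q+1-h}$, and $\widetilde B=\Pi B^\top\Pi$ is $B$ with $\lambda_1$ replaced by $-\lambda_1$. Transposing \eqref{obs}, which contains an odd number of factors $\Lambda_h^{-1}$, gives
\[
\mu(B)=(-1)^{P+1}\mu(\widetilde B).
\]
If $P$ is even, (G) gives $\lambda_1=0$, so $\widetilde B=B$ and $\mu(B)=0$. If $P$ is odd, then $\lambda_2=0$ and $\widetilde B=-\diag(1,-1)B\diag(1,-1)$. This gives $\mu(\widetilde B)=-\mu(B)$, and again $\mu(B)=0$.

The lowest powers of $I$ in the two solutions have coefficients proportional to $e$ and $e'$. The solutions are therefore independent over $\mathbb F(\nu)$, and $M^{[Q]}$ fixes both.
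\end{proof}

\section{Mapped spectral Galerkin methods}\label{s4}

Let $\mathcal A$ be the bilinear form of \eqref{state}, and let $V_N\subset H$ be a real subspace. The discrete problem is to minimize \eqref{cost} over $(u_N,q_N)\in V_N\times U_{ad}$ subject to $\mathcal A(u_N,v)=(f+q_N,v)$ for all $v\in V_N$. Its adjoint state $z_N\in V_N$ satisfies $\mathcal A(v,z_N)=(u_N-u_d,v)$, and $\gamma q_N=\max\{0,\int_\Omega z_N\}-z_N$. In particular, $q_N\in V_N+\mathbb R$. We use two $N$-dimensional spaces, for $N\ge3$.
\begin{itemize}
\item With $t=\sinh\tau$, the space $V_N^{\rm de}$ consists of the functions equal to $\rho^{3a/2}p(\tau)$ for $|\tau|\le\log N$ and to zero elsewhere. Here $p$ is a polynomial of degree at most $N+1$ with $p(\pm\log N)=0$.
\item For $\alpha=P/Q$, the space $V_N^{\rm alg}$ consists of the functions $(s(1-s))^{P-Q}p(s)$ with $\deg p<N$, where $s=x^{1/Q}/(x^{1/Q}+(1-x)^{1/Q})$.
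\end{itemize}

\begin{Theorem}\label{upper}
Uniformly for the data and the values of $\gamma$ that define $\mathcal M$,
\[
\|u-u_N\|_H+\|z-z_N\|_H+\|q-q_N\|\le\begin{cases}Ce^{-cN/\log N}&\text{for }V_N=V_N^{\rm de},\\ Ce^{-cN}&\text{for }V_N=V_N^{\rm alg},\text{ if (G) holds}.\end{cases}
\]
The same bounds hold for $d_{N+1}$.
\end{Theorem}
\begin{proof}
We first follow the usual argument for variational discretization \cite{Hin,LCW}. Let $\tilde u,\tilde z\in V_N$ be the Galerkin approximations of $u,z$ with the exact right-hand sides. Then
\[
(\tilde z-z_N,q_N-q)=\mathcal A(u_N-\tilde u,\tilde z-z_N)=(u-u_N,u_N-\tilde u)\le\tfrac14\|u-\tilde u\|^2.
\]
Adding the continuous and discrete variational inequalities gives
\[
\gamma\|q-q_N\|^2\le(z-z_N,q_N-q)\le\|z-\tilde z\|\,\|q-q_N\|+\tfrac14\|u-\tilde u\|^2.
\]
By coercivity and C\'ea's lemma, it remains to approximate $v\in\{u,z\}$ from $V_N$ in $H$.

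By \eqref{sector}, $h(\tau)=\rho^{-3a/2}v$ is bounded and holomorphic for $|\im\tau|<\delta$, and $|h|+|h'|\le Ce^{-cN}$ for real $|\tau|\ge\log N$. The strip contains the Bernstein ellipse of $[-\log N,\log N]$ with parameter $1+\delta/\log N$. The truncated Chebyshev series of $h$ therefore has $C^1$-error at most $Ce^{-cN/\log N}$ on this interval. Subtract the linear interpolant of its end values and apply Lemma \ref{embed} with $b=3a/2$. This gives the first bound.

Under (G), Theorem \ref{reg} and Lemma \ref{frob} give $T^Qv=v$. Hence $v$ is holomorphic in $x^{1/Q}$ near $0$. The reflection $x\mapsto1-x$ replaces $(\theta,\lambda_1,\sigma)$ by $(1-\theta,-\lambda_1,\sigma^*)$ and preserves (G), so the same holds at the other endpoint. Together with \eqref{sector}, this shows that $v/(s(1-s))^{P-Q}$ is holomorphic and uniformly bounded in a fixed neighbourhood of $0\le s\le1$. Polynomials in $s$ approximate it geometrically in $C^1$. Since $\partial_t=Q^{-1}s(1-s)\partial_s$, Lemma \ref{embed} with $b=\alpha-1$ gives the second bound.
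\end{proof}

\section{Lower bounds for arbitrary trial spaces}\label{s5}

We show that, at accuracy $e^{-CL}$, the $j$th of a suitable sequence of values of $\gamma$ requires about $L/j$ further dimensions. Let $O$ be the disc $|x-r_0/2|\le r_0/4$ on the principal sheet.

\subsection{Two auxiliary lemmas}

The first lemma provides many solutions on which a given nonzero operator is not too small.

\begin{Lemma}\label{rich}
There is a constant $C_*$ with the following property. Let $m_0\in\mathcal R^2$ be a row vector and let $m_1,\dots,m_{j-1}\in\mathcal R$. Suppose that all their exponents lie in a finite set $\mathcal E$, that $|m_i|\le1$, and that their constant terms have Euclidean norm at least $b>0$. Let $k\ge0$ be an integer and $\nu\in\mathcal N$. For every integer $n\ge(2j/b)^A+k^2$ there is an $n$-dimensional space of polynomial data on which
\[
\sup_O|I^km_{j-1}\cdots m_1m_0U|\ge e^{-C_*n}\|g\|_E.
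\]
The constant $A$ may depend on $\mathcal E$, but $C_*$ does not.
\end{Lemma}
\begin{proof}
Divide each $m_i$ by a scalar so that the constant term of $m_0$ is a unit row vector $e^\top$ and the other constant terms are $1$. Now $|m_i|\le1/b$. For $A\ge1$, undoing this normalization costs at most the factor $b^j\ge e^{-n}$.

Let $\Omega_0=(3r_0/8,5r_0/8)$. Let $\psi$ range over the span of $2n$ cubic B-splines on a uniform mesh of the middle half of $\Omega_0$, supported in that half. The inverse inequality gives $\|\psi\|_{H^\alpha(\mathbb R)}\le Cn^{\alpha/2}\|\psi\|_H$. Let $g$ be the $L^2$-projection of $(\mathbf L+B)(\psi\bar e)$ onto pairs of polynomials of degree at most $n'$. By duality, the error of this projection has norm at most $C(n')^{-\alpha/2}$ from $L^2$ to $H'$. Coercivity gives
\[
\|U-\psi\bar e\|_H\le C(n/n')^{\alpha/2}\|\psi\|_H.
\]
Take $n'$ to be a large fixed multiple of $n$. Then $\psi\mapsto g$ is injective, and
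\begin{equation}\label{loc}
\|e^\top U\|_{H^{\alpha/2}(\Omega_0)}\ge c_1\|U\|_H,\qquad \|g\|_E\le e^{Cn}\|U\|_H.
\end{equation}
The second estimate uses the bound $\|g\|_E\le e^{Cn'}\|g\|$ for polynomials.

Next we control the nonconstant terms. Let $H_*=\{v\in H^{\alpha/2}(\Omega):v(0)=0\}$, a space preserved by each $I^\beta$. Fix a bounded linear extension from $H_*$ to functions in $H^{\alpha/2}(\mathbb R)$ supported in $[0,2]$. If the first $l$ moments of the extension of $v$ vanish, we may subtract any polynomial of degree less than $l$ from the kernel $x_+^{\beta-1}/\Gamma(\beta)$ on $(-2,1)$. Jackson's theorem in $L^1$ and Young's inequality then give $\|I^\beta v\|_H\le C_\beta l^{-\min(\beta,1)}\|v\|_H$. Thus, for $\epsilon\le1/2$, we have $\|I^\beta v\|_H\le\epsilon\|v\|_H$ for all nonzero $\beta\in\mathcal E$ on a subspace of codimension at most $\epsilon^{-A'}$, where $A'$ depends on $\mathcal E$.

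Require $u$, $w$ and $m_i\cdots m_0U$, for $0\le i\le j-2$, to lie in this subspace. Then $y=m_{j-1}\cdots m_0U$ satisfies
\[
\|y-e^\top U\|_H\le\big((1+\epsilon/b)^j-1\big)\|U\|_H\le\tfrac12c_1\|U\|_H
\]
if $\epsilon=cb/j$ with $c$ small. For large $A$ we have imposed at most $(j+1)\epsilon^{-A'}\le n$ linear conditions. On the remaining space, \eqref{loc} gives $\|y\|_{C^1(\Omega_0)}\ge e^{-Cn}\|g\|_E$. Finally, $y=D^kI^ky$, and Cauchy's estimate gives
\[
\|y\|_{C^1(\Omega_0)}\le(k+1)!\,C^{k+1}\sup_O|I^ky|\le e^{Cn}\sup_O|I^ky|.\qedhere
\]
\end{proof}

\begin{Lemma}\label{count}
Let $C_0\ge1$, $n_0\ge J\ge1$ and $\nu_1,\dots,\nu_J\in\mathcal N$. Suppose that there are operators $\mathcal P_j=\sum_{0\le l\le C_0j}p_{jl}T^l$, $1\le j\le J$, with $p_{jl}\in\mathcal R$ and $|\mathcal P_j|\le1$, such that:
\begin{enumerate}
\item[(a)] $\mathcal P_jw=0$ for all $\nu_i$-solutions with $i<j$;
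\item[(b)] for each integer $n\ge n_0$ there is an $n$-dimensional space of data whose $\nu_j$-solutions satisfy $\sup_O|\mathcal P_jw|\ge e^{-C_*n}\|g\|_E$.
\end{enumerate}
Then
\[
d_N\ge e^{-CL}\qquad\text{whenever } L\ge Jn_0\text{ and }N<\tfrac12L\log(J+1).
\]
Here $C$ depends on $C_0$, but not on $J$, $n_0$, $\nu_j$ or $\mathcal P_j$.
\end{Lemma}
\begin{proof}
Let $\mathcal G_j$ be the space in (b) of dimension $n_j=\lceil L/j\rceil$. Note that $n_j\ge n_0\ge j$. Put $R=C_1j$ and $\Omega_j=(0,r_0e^{-R}]$. If $C_1$ is large, the points with $|x|\in\Omega_j$ and $0\le\arg x\le2\pi C_0j$ correspond to points of $\Sigma'$. Since $1/\Gamma(\beta+1)\le2$,
\begin{equation}\label{bounded}
\sup_{\Omega_j}|\mathcal P_jv|\le2\sup_{\Sigma'}|v|
\end{equation}
for every bounded holomorphic $v$ on $\Sigma'$.

We first transfer (b) from $O$ to $\Omega_j$. Let $g\in\mathcal G_j$ with $\|g\|_E=1$, and put $h(\zeta)=(\mathcal P_jw)(r_0e^{-\zeta})$. By \eqref{mono}, $h$ is holomorphic in the disc $|\zeta-R|<R$ and bounded there by $e^{C_2j}$. For large $C_1$, the image of $O$ lies in this disc at distance at least $c$ from its boundary. In the unit disc slit along $[0,1/2]$, the harmonic measure of the slit at $\zeta$ is at least $c(1-|\zeta|)$, by Hopf's lemma. After scaling, the segment $[R,3R/2]$ has harmonic measure at least $c/j$ on the image of $O$. The two-constants theorem gives
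\[
e^{-C_*n_j-C_2j}\le\Big(e^{-C_2j}\sup_{\Omega_j}|\mathcal P_jw|\Big)^{c/j}.
\]
Since $j^2\le jn_j\le2L$, it follows that
\begin{equation}\label{small}
\sup_{\Omega_j}|\mathcal P_jw|\ge e^{-CL}\|g\|_E,\qquad g\in\mathcal G_j.
\end{equation}

By Auerbach's lemma, $\mathcal G_j$ has a basis $(g_{jk})$ of unit vectors whose coordinate functionals have norm $1$. Let $w_{jk}$ be the second components of the corresponding $\nu_j$-solutions. By \eqref{small}, each coordinate is a functional of $\mathcal P_jw|_{\Omega_j}$ of norm at most $e^{CL}$. Extend it by the Hahn-Banach theorem and compose with $\mathcal P_j$. By \eqref{bounded} and (a), the resulting functionals satisfy
\[
|\ell_{jk}(v)|\le e^{CL}\sup_{\Sigma'}|v|,\qquad \ell_{jk}(w_{jk'})=\delta_{kk'},\qquad \ell_{jk}(w_{ik'})=0\quad(i<j).
\]
The matrix $(\ell_{jk}(w_{ik'}))$ is block triangular with determinant $1$. Its size $n=\sum n_j$ satisfies $L\log(J+1)\le n\le2L^2$. By \eqref{sector}, its largest singular value is at most $e^{CL}$. As the product of the singular values is $1$, at least $n/2$ of them are at least $e^{-CL}$.

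Now let $\dim V\le N<n/2$. In the span of the corresponding right singular vectors, choose a unit vector $(c_{jk})$ such that $v=\sum c_{jk}w_{jk}$ is $L^2$-orthogonal to $V$. Then $\sup_{\Sigma'}|v|\ge e^{-CL}$, while $\sup_\Sigma|v|+\|v\|_H\le Cn$. The three-lines theorem in $\tau$ and the Gagliardo-Nirenberg inequality give
\[
\sup_{\Sigma'}|v|^2\le\|v\|_{L^\infty(\Omega)}\sup_\Sigma|v|,\qquad \|v\|_{L^\infty(\Omega)}\le C\|v\|^{1-1/\alpha}\|v\|_H^{1/\alpha}.
\]
Hence $\|v\|\ge e^{-CL}$. On the other hand, Lemma \ref{reduce} gives
\[
\|v\|=\dist(v,V+iV)\le Cn\sup_{q\in\mathcal M}\dist(q,V).\qedhere
\]
\end{proof}

\subsection{The classification}

\begin{Theorem}\label{lower}
Let $\alpha\in(1,2)$, $\theta\in[0,1]$, $\lambda_1\in\mathbb R$, $\lambda_2\ge0$ and $0<\gamma_1<\gamma_2$.
\begin{enumerate}
\item[(i)] If (G) holds, then $e^{-CN}\le d_N\le e^{-cN}$ for large $N$.
\item[(ii)] If $\alpha$ is rational and (G) fails, then $e^{-CN/\log N}\le d_N\le e^{-cN/\log N}$ for large $N$.
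\item[(iii)] If $\alpha$ is irrational, then $d_N^{1/N}\to1$, and $d_N\le e^{-cN/\log N}$ for large $N$.
\end{enumerate}
In particular, $d_N$ decays geometrically if and only if (G) holds.
\end{Theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{upper}. For (i), apply Lemmas \ref{rich} and \ref{count} with $J=1$, $\mathcal P_1=1$ and $m_0=e_2^\top:=(0,1)$.

\medskip
\noindent\emph{Proof of (ii).} Reflection preserves $d_N$ and (G), so we may assume $\sigma^*<1$. The operator $T^Q$ commutes with all regular elements. Define a monic polynomial $\chi_\nu$ and an operator $\mathcal P_0$ by
\[
\begin{array}{lll}
\chi_\nu(\xi)=\det(\xi-M^{[Q]}),&\mathcal P_0=1,&\text{if }Q\sigma\notin\mathbb Z,\\[1mm]
\chi_\nu(\xi)=\xi-\det M^{[Q]},&\mathcal P_0=T^Q-1,&\text{if }Q\sigma\in\mathbb Z.
\end{array}
\]
By Lemma \ref{frob}, $\chi_\nu(1)\ne0$ in $\mathbb F(\nu)$. By that lemma, \eqref{mono} and the Cayley-Hamilton theorem, $\chi_\nu(T^Q)\mathcal P_0w=0$ for all $\nu$-solutions.

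We have $\mathcal P_0w=m_0(\nu)U$, where $m_0=e_2^\top$ in the first case and $m_0=e_2^\top(M^{[Q]}-1)$ in the second. The latter vector is nonzero. Otherwise the identity $(M^{[Q]})^{(1)}M=MM^{[Q]}$ would also give $e_2^\top M(M^{[Q]}-1)=0$. Since $M_{21}\ne0$, this would force $M^{[Q]}=1$, contrary to Lemma \ref{frob}(ii).

The resultant of $\chi_\nu$ and $\chi_{\nu'}$ is nonzero in $\mathbb F(\nu,\nu')$. Indeed, by \eqref{infty} its value at $\nu'=\infty$ is, up to sign, a power of $\chi_\nu(1)$. All denominators that occur here are products of the elements $\det(1+K)^{(l)}$, with $K$ as in the proof of Theorem \ref{reg}, and these have constant term $1$. Clearing them in B\'ezout's identity gives $\mathcal Q\in\mathcal R[\nu,\nu',\xi]$, of degree at most $3$ in $\xi$, and $0\ne r\in\mathcal R[\nu,\nu']$ such that
\[
\mathcal Q\equiv0\pmod{\chi_\nu},\qquad \mathcal Q\equiv r\pmod{\chi_{\nu'}}.
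\]
Multiply $\mathcal P_0$ and $m_0$ by the denominator of $m_0$ as well. After scaling by constants, $|\mathcal Q|$, $|r|$, $|\mathcal P_0|$ and $|m_0|$ are at most $1$ for $\nu,\nu'\in\mathcal N$.

The coefficients of the lowest powers of $I$ in $r$ and $m_0$ are a nonzero polynomial $b(\nu,\nu')$ and a nonzero polynomial vector $b_0(\nu)$. The set where a fixed nonzero polynomial has modulus less than $\epsilon$ has measure $O(\epsilon^c)$ in a box. An independent uniform choice therefore yields, with positive probability, points $\nu_1,\dots,\nu_J\in\mathcal N$ with
\[
|b(\nu_i,\nu_j)|\ge(2J)^{-C}\quad(i<j),\qquad |b_0(\nu_j)|\ge(2J)^{-C}.
\]
Put
\[
\mathcal P_j=I^{\beta_j}\prod_{i<j}\mathcal Q(\nu_i,\nu_j,T^Q)\,\mathcal P_0(\nu_j).
\]
This operator has degree at most $3Qj$ in $T$ and satisfies (a). For $\nu_j$-solutions,
\[
\mathcal P_jw=I^{\beta_j}\prod_{i<j}r(\nu_i,\nu_j)\,m_0(\nu_j)U.
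\]
Choose $\beta_j\in[0,1)$ so that the lowest exponent on the right is an integer $k$. Then $k\le Cj$. After the lowest power of $I$ is removed from each factor, Lemma \ref{rich} applies with a set $\mathcal E$ independent of $J$. It gives (b) with $n_0=(2J)^{A_1}$ for a constant $A_1\ge1$.

Apply Lemma \ref{count} with $J=\lfloor\frac12L^{1/(A_1+1)}\rfloor$. For large $L$ it gives $d_N\ge e^{-CL}$ whenever $N\le cL\log L$. Taking $L$ to be a large multiple of $N/\log N$ proves (ii).

\medskip
\noindent\emph{Proof of (iii).} We choose $\mathcal P_j$ and $\nu_j$ inductively. Given $\nu_1,\dots,\nu_{j-1}$, the $2j-1$ vectors
\[
\big(e_2^\top M^{[l]}(\nu_i)\big)_{i<j}\in\mathbb F^{2j-2},\qquad 0\le l\le2j-2,
\]
are linearly dependent. By \eqref{mono}, this gives an operator $\mathcal P_j=\sum_{l\le n}p_lT^l$ satisfying (a), with $p_l\in\mathcal R$, $p_n\ne0$ and $n\le2j-2$. For $\nu$-solutions we have $\mathcal P_jw=m(\nu)U$, where $m=\sum_lp_le_2^\top M^{[l]}$.

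We claim that $m\ne0$ in $\mathbb F(\nu)^2$. This is clear if $n=0$, so let $n\ge1$. The coefficient of $\partial^{2\alpha}$ in $F_\pm^{(l)}$ is $\kappa^2e^{i\pi\alpha(\pm1-4l)}$. As $\alpha$ is irrational, the elements $F_\pm^{(l)}$ are nonzero and pairwise distinct. Take $\nu_*$ in an algebraic closure of $\mathbb F$ with $\nu_*^2=-F_+^{(n)}$. The matrices $M^{[l]}$ with $l<n$ have no pole at $\nu_*$. In
\[
M^{[n]}=(A_+^{(n)})^{-1}\cdot A_-^{(n-1)}M^{[n-1]},
\]
the second factor is invertible at $\nu_*$, and the $(2,1)$ entry of the first is $-\nu/(\nu^2-\nu_*^2)$. Hence $m$ has a pole at $\nu_*$, which proves the claim.

Choose $\nu_j\in\mathcal N$ with $m(\nu_j)\ne0$. Multiply $\mathcal P_j$ on the left by a nonzero element of $\mathcal R$ so that $m(\nu_j)\in\mathcal R^2$, its lowest exponent is an integer, and $|\mathcal P_j|,|m(\nu_j)|\le1$. Lemma \ref{rich}, with a single factor, gives the estimate in (b) in all sufficiently large dimensions.

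For each $J$, Lemma \ref{count} now applies with $C_0=2$ and some $n_0$. Taking $L=3N/\log(J+1)$ gives
\[
\liminf_{N\to\infty}d_N^{1/N}\ge e^{-3C/\log(J+1)},
\]
with $C$ independent of $J$. Letting $J\to\infty$ completes the proof.
\end{proof}

\section{Examples}\label{s6}

\begin{example}\rm
The experiments in \cite{LCW} use $\lambda_1=\lambda_2=1$, $\alpha\in\{1.2,1.4,1.6,1.8\}$ and $\theta\in\{0.5,0.7,1\}$. Condition (G) holds for exactly two of these twelve operators, those with $\theta=1/2$ and $\alpha=6/5$ or $8/5$. For them, the spaces $V_N^{\rm alg}$ converge geometrically. For the other ten, the rate $e^{-cN/\log N}$ of $V_N^{\rm de}$ is optimal on $\mathcal M$, up to the value of $c$.
\end{example}

\begin{example}\rm
For $\alpha=3/2$, condition (G) fails for all $\theta,\lambda_1,\lambda_2$. This includes the one-sided operator without lower order terms, for which the weighted Jacobi basis solves the state equation exactly for polynomial data.
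\end{example}

\begin{example}\rm
Let $\theta=1$ and $Q=3$, so that $h_1=1$ and $h_2=3$. The obstruction \eqref{obs} equals $\frac4{\sqrt3}\nu\lambda_1\partial$ for $\alpha=4/3$ and $\frac4{\sqrt3}\nu\lambda_2$ for $\alpha=5/3$. At order $4/3$, geometric convergence survives any reaction and is destroyed by any nonzero advection. At order $5/3$ the roles are reversed.
\end{example}

\section{Conclusion}

For analytic data, a change of trial space raises the algebraic rate of \cite{LCW} to $e^{-cN/\log N}$. A space that serves an interval of regularization parameters can converge geometrically exactly under condition (G). For rational $\alpha$, Theorem \ref{lower} determines $\log d_N$ up to a constant factor.

For irrational $\alpha$ we have excluded geometric convergence, but have not proved a matching lower bound. The estimates count degrees of freedom and assume exact integration. They do not address quadrature or fast solvers for the mapped spaces.

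\renewcommand{\refname}{Reference}
\end{document}
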